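# Explicit Linear Convergence and Worst-Case Complexity of the Spectral Block Active Set Algorithm for the Symmetric Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brás, Fischer, Júdice, Schönefeld and Seifert proved that all accumulation points of their spectral block active set (Spectral BAS) algorithm solve the symmetric eigenvalue complementarity problem (EiCP). We give a quantitative theory for the unchanged algorithm. For every symmetric $A$, every symmetric positive definite $B$ and every starting point in the simplex, the iterates converge to a single solution. Convergence is finite or R-linear, with a factor given explicitly by eigenvalue gaps of principal subpencils. Neither strict complementarity nor isolated solutions are required. For fixed data and parameters, $O(\log(1/\varepsilon))$ iterates have a residual above $\varepsilon$, uniformly in the starting point. For fixed parameters and bounded $\|A\|,\|B\|,\|B^{-1}\|$, this number is $O(n\min\{\varepsilon^{-2},n2^n/\varepsilon\})$, whatever the gaps are. Conversely, for large $n$ and small $\varepsilon$, some instances with $B=I_n$ and $\|A\|\le1$ require $\min\{\varepsilon^{-2},2^{n/4}/\varepsilon\}$ iterations from a suitable starting point, up to a power of $\min\{n,\log(1/\varepsilon)\}$. Thus, up to logarithmic factors, the order $\varepsilon^{-2}$ is already attained in dimension $O(\log(1/\varepsilon))$.

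*Keywords:* Complementarity Problems, Eigenvalue Problems, Linear Convergence, Iteration Complexity

*2020 MSC:* 90C33, 65F15, 90C30, 90C60

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$ be symmetric, with $B$ positive definite. The symmetric eigenvalue complementarity problem (EiCP) [17, 18] asks for $\lambda\in\mathbb R$ and $x\ne0$ with

$$x\ge0,\qquad(\lambda B-A)x\ge0,\qquad x^\top(\lambda B-A)x=0. \tag{1}$$

After normalization, its solutions $x$ are the stationary points of the fractional program

$$f(x):=-\frac{x^\top Ax}{x^\top Bx}\to\min\quad\text{s.t.}\quad x\in\Delta:=\{x\ge0\mid e^\top x=1\}, \tag{2}$$

where $e$ is the vector of ones [17]. Methods for the symmetric EiCP include spectral projected gradients [12], sequential partial linearization [7], DC programming [15] and descent along complementarity functions [19]. The Spectral BAS algorithm of Brás et al. [3] needs only projections onto the nonnegative orthant. Their main result, [3, Theorem 2], says that every accumulation point of the iterates solves the EiCP. It gives neither convergence of the sequence nor a rate.

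The closest later results concern the Kurdyka–Łojasiewicz inequality. Pan, Wu and Bi [16] established the exponent $1/2$ for quadratic forms on the nonnegative part of the sphere and deduced linear convergence of a projected gradient method. Chen, Pan and Qi [5, Proposition 3.4] obtained this exponent on polyhedral cones, which covers a general $B$ after a change of variables. In view of the theory in [1], some linear rate is therefore to be expected for the Spectral BAS algorithm. These inequalities, however, hold near a reference point or a reference value. They do not bound the number of iterations spent before the final phase begins.

In this paper, we control the entire run and show that the resulting bounds are close to the truth.

- For arbitrary data, the number of iterates with residual above $\varepsilon$ satisfies three explicit bounds, of orders $\varepsilon^{-2}$, $\varepsilon^{-1}$ and $\log(1/\varepsilon)$. None depends on the starting point. The first two, and a bound on the length of the trajectory, do not depend on eigenvalue gaps either (Theorem 1).
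- The whole sequence converges, finitely or linearly with an explicit factor (Theorem 2).
- Even for $B=I_n$, the trajectory can be exponentially long in $n$. The factor in front of $\varepsilon^{-1}$ must be exponential in $n$, and the order $\varepsilon^{-2}$ is attained up to logarithms for $n=O(\log(1/\varepsilon))$ (Theorem 3 and Corollary 1). These lower bounds concern the algorithm with suitably chosen starting points.

The upper bounds rest on a version of the Kato–Temple inequality [13] for the EiCP. As in [5, 16, 18], we pass to eigenvalue problems on faces of the orthant. Measuring progress between two neighboring eigenvalues is familiar from preconditioned eigensolvers [14]. Uniform length bounds for gradient trajectories of polynomials are due to D'Acunto and Kurdyka [6]; see [11] for the gradient method on definable functions.

Our hard instance adapts Nesterov's Chebyshev–Rosenbrock functions [9, 10]. The order $\varepsilon^{-2}$ is known to be sharp for steepest descent on general smooth functions [4], and for constrained problems whose feasible set is hidden behind a projection oracle [20]. Finding highly accurate stationary points of quadratic programs on the simplex is CLS-hard [8]. These results do not determine the iteration count for a Rayleigh quotient on the orthant, and we know of no earlier lower bound like Theorem 3.

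Section 2 contains the Kato–Temple inequality, and Section 3 estimates a single step of the algorithm. The upper bounds follow in Section 4 and the lower bounds in Section 5. Section 6 collects open questions.

*Notation.* We write $\|\cdot\|$ for the Euclidean and the spectral norm. Minima and positive parts of vectors are taken componentwise. For $S\subset\{1,\dots,n\}$, $x_S$ and $A_{SS}$ denote the corresponding subvector and principal submatrix.

## 2. Properties of the fractional program

Multiplying $A$ and $B$ by the same positive number does not change $f$. We therefore assume that the smallest eigenvalue of $B$ is $1$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of the pencil $(A,B)$, and put

$$\Lambda:=\lambda_{\max}-\lambda_{\min},\qquad \ell:=\max\{1,\Lambda\|B\|\}.$$

For $x\ne0$, let $\lambda(x):=-f(x)$, $M(x):=\lambda(x)B-A$ and $w(x):=M(x)x$. Then

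$$\|M(x)\|\le\ell,\qquad x^\top w(x)=0,\qquad \nabla f(x)=\frac{2w(x)}{x^\top Bx}.$$

For $0\ne x\ge0$, we use the scale-invariant quantities

$$r(x):=\frac{\|\min\{x,w(x)\}\|}{\|x\|},\qquad \psi(x):=\frac{w(x)^\top\min\{x,w(x)\}}{\|x\|^2}.$$

The *residual* $r(x)$ vanishes exactly when $(\lambda(x),x)$ solves (1). Comparing components gives $r(x)^2\le\psi(x)$ and $r(x)\le\|w(x)\|/\|x\|\le\ell$. We also need that, for $s\ge0$, $t\in\mathbb R$ and $\theta>0$,

$$\min\{1,\theta\}\,|\min\{s,t\}|\le|\min\{s,\theta t\}|\le\max\{1,\theta\}\,|\min\{s,t\}|. \tag{3}$$

For a nonempty index set $S$, the eigenvalues of $(A_{SS},B_{SS})$ lie in $[\lambda_{\min},\lambda_{\max}]$. Add two further points to them, one at distance $\ell$ below the smallest and one at distance $\ell$ above the largest. A *cell of $S$* is the closed interval between two distinct neighboring points of this set.

The cells of $S$ cover $[\lambda_{\min},\lambda_{\max}]$ and have length at most $\ell$. All index sets together have at most $\sum_S(|S|+1)\le n2^n$ cells. We denote the smallest length of a cell by $\gamma>0$. Multiple eigenvalues are allowed, and eigenvalues belonging to different sets $S$ are never compared.

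Finally, let $S(x):=\{i\mid x_i>w_i(x)\}$. This set is nonempty for $0\ne x\ge0$, since $x^\top(x-w(x))=\|x\|^2$.

**Lemma 1.** *Let $0\ne x\ge0$, and let $[a,b]$ be a cell of $S(x)$ that contains $\lambda(x)$. Then*

$$(\lambda(x)-a)(b-\lambda(x))\le6\ell^2\psi(x).$$

*Proof:* Assume $\|x\|=1$ and omit the argument $x$. Write $x=y+z$, where $y$ is supported on $S$ and $z$ on its complement. By the definition of $S$,

$$\psi=\|w_S\|^2+z^\top w,\qquad\|z\|^2\le z^\top w.$$

Put $p:=\lambda-a$ and $q:=b-\lambda$. The matrix $C:=B_{SS}^{-1/2}M_{SS}B_{SS}^{-1/2}$ has no eigenvalue in $(-q,p)$. Hence $C^2+(q-p)C-pqI$ is positive semidefinite. We evaluate its quadratic form at $B_{SS}^{1/2}y_S$. Since the eigenvalues of $B_{SS}$ are at least $1$, this gives

$$pq\|y\|^2\le\|(My)_S\|^2+\ell\,|y^\top My|.$$

From $My=w-Mz$ we get

$$\|(My)_S\|^2\le(\|w_S\|+\ell\|z\|)^2\le(1+\ell^2)\psi\le2\ell^2\psi.$$

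From $x^\top Mx=0$ we get $|y^\top My|=|z^\top Mz-2z^\top w|\le3\ell\psi$. Thus $pq\|y\|^2\le5\ell^2\psi$. Adding $pq\|z\|^2\le\ell^2\psi/4$ proves the lemma. □

## 3. The Spectral BAS algorithm

We recall the method of [3], with stopping tolerance zero.

**Algorithm 1.**

S1: Choose $x^0\in\Delta$, $\beta>0$ and $\eta_{\min}\in(0,1)$. Put $\eta_{\max}:=1/\eta_{\min}$ and $k:=0$.

S2: Select $\eta_k\in[\eta_{\min},\eta_{\max}]$ and define

$$d_i^k:=\begin{cases}-x_i^k,&\text{if }x_i^k\le\beta\nabla_if(x^k),\\ (x_i^k-\eta_k\nabla_if(x^k))_+-x_i^k,&\text{otherwise.}\end{cases}$$

S3: Stop if $d^k=0$.

S4: Let $\delta_k$ minimize $f(x^k+\delta d^k)$ over $\delta\in[0,1]$, and put $\hat x^{k+1}:=x^k+\delta_kd^k$.

S5: Put $x^{k+1}:=\hat x^{k+1}/e^\top\hat x^{k+1}$, increase $k$ by one and return to S2.

In [3], $\eta_k$ is the safeguarded Barzilai–Borwein quotient [2]. Everything below holds for this choice and for any other choice in S2. We write $\lambda_k:=\lambda(x^k)$ and $r_k:=r(x^k)$, and we define

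$$\chi:=\max\Big\{1,\frac{\beta}{\eta_{\min}}\Big\},\quad\Theta:=2\eta_{\max}\max\{n,\|B\|\},\quad c:=\frac1{4\chi\ell\Theta\|B\|},\quad\tau:=\frac c{6\ell^2}.$$

Note that $\tau\ell\le1/48$.

**Lemma 2.** *Let $x^k\in\Delta$ be an iterate of Algorithm 1. Then:*

*(i) $\Theta^{-1}r_k\|x^k\|\le\|d^k\|\le\chi\Theta r_k\|x^k\|$. In particular, $d^k=0$ if and only if $x^k$ solves the EiCP.*

*(ii) If $d^k\neq0$, then $x^{k+1}\in\Delta$ is well defined and $\lambda_{k+1}-\lambda_k\ge c\psi(x^k)\ge cr_k^2$.*

*(iii) If $d^k\neq0$, then $\|x^{k+1}-x^k\|\le2\sqrt n\,\chi\Theta r_k$.*

*Proof:* We drop the index $k$ and put $\theta:=2\eta/x^\top Bx$. Since $1/n\le x^\top Bx\le\|B\|$, we have $\Theta^{-1}\le\theta\le\Theta$. Step S2 can be written as

$$d_i=-\min\{x_i,\theta_iw_i\}\qquad\text{with }\theta\le\theta_i\le\chi\theta,$$

where $\theta_i:=\theta\max\{1,\beta/\eta\}$ in the first case and $\theta_i:=\theta$ in the second.

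(i) This follows from (3).

(ii) Let $D:=-w^\top d$. We have $w_id_i\le0$ and $|d_i|\le\chi\theta|w_i|$. Together with (3), this yields

$$D\ge\min\{1,\theta\}\psi\|x\|^2>0,\qquad\|d\|^2\le\chi\theta D,\qquad\|d\|\le\chi\theta\ell\|x\|.$$

For $\delta\in(0,1]$, the vector $x+\delta d$ is nonnegative. It is nonzero because $w^\top(x+\delta d)=-\delta D$. So S4 and S5 are well defined.

For $\delta:=\min\{1,1/(\chi\theta\ell)\}$ we have $\|\delta d\|\le\|x\|$ and

$$\lambda(x+\delta d)-\lambda(x)=\frac{2\delta D-\delta^2d^\top Md}{(x+\delta d)^\top B(x+\delta d)}\ge\frac{\delta D}{4\|B\|\|x\|^2}\ge\frac{\min\{\theta,1/\theta\}}{4\chi\ell\|B\|}\,\psi\ge c\psi.$$

The step in S4 is at least as good, and S5 does not change $\lambda$.

(iii) We have $\|x^{k+1}-\hat x^{k+1}\|_1=|1-e^\top\hat x^{k+1}|\le\|d\|_1$. Hence $\|x^{k+1}-x^k\|\le2\sqrt n\|d\|$, and (i) applies with $\|x\|\le1$. □

## 4. Global convergence and complexity

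Let $N(\varepsilon)$ be the number of *all* indices $k$ with $r_k>\varepsilon$. It bounds, in particular, the first index with $r_k\le\varepsilon$. By Lemma 2(i), the stopping test $\|d^k\|\le\varepsilon$ of [3] is met after at most $N(\varepsilon/(\chi\Theta))$ iterations.

**Theorem 1.** *For every run of Algorithm 1,*

$$\sum_kr_k\le\frac{5n2^n}\tau,\qquad\sum_k\|x^{k+1}-x^k\|\le\frac{10\chi\Theta n^{3/2}2^n}\tau. \tag{4}$$

*Moreover, for every $\varepsilon>0$,*

$$N(\varepsilon)\le\min\left\{\frac\Lambda{c\varepsilon^2},\ \ \frac{5n2^n}{\tau\varepsilon},\ \ n2^n\Big(1+\frac{24}{\tau\gamma}\log\Big(1+\frac\gamma\varepsilon\Big)\Big)\right\}. \tag{5}$$

*Proof:* Assign each index $k$ with $r_k>0$ to a cell $J=[a,b]$ of $S(x^k)$ that contains $\lambda_k$. By Lemmas 1 and 2, the gain $g_k:=\lambda_{k+1}-\lambda_k$ satisfies

$$g_k\ge\tau\max\{r_k^2,\ (\lambda_k-a)(b-\lambda_k)\}. \tag{6}$$

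Fix a cell $J$. Since $\{\lambda_k\}$ increases, at most one index assigned to $J$ has $\lambda_{k+1}\notin J$. Call the other indices assigned to $J$ *inner*. Their intervals $[\lambda_k,\lambda_{k+1}]\subset J$ do not overlap. On such an interval, $P(\lambda):=(\lambda-a)(b-\lambda)$ satisfies

$$P(\lambda)\le(\lambda_k-a+g_k)(b-\lambda_k)\le g_k/\tau+\ell g_k\le2g_k/\tau. \tag{7}$$

For an inner index, (6) and (7) give

$$\int_{\lambda_k}^{\lambda_{k+1}}\frac{d\lambda}{\sqrt{P(\lambda)}}\ge\sqrt{\frac{\tau g_k}2}\ge\frac{\tau r_k}{\sqrt2}.$$

The integral of $P^{-1/2}$ over $J$ equals $\pi$, whatever the length of $J$. Hence the residuals of all indices assigned to $J$ sum to at most $\ell+\sqrt2\pi/\tau\le5/\tau$. Summing over the cells and using Lemma 2(iii) proves (4).

The first bound in (5) follows from Lemma 2(ii), and the second from (4). For the third, let $k$ be inner with $r_k>\varepsilon$. Then (6) and (7) give

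$$\int_{\lambda_k}^{\lambda_{k+1}}\frac{d\lambda}{P(\lambda)+\varepsilon^2}\ge\frac\tau3.$$

On the other hand, with $|J|=b-a$,

$$\int_J\frac{d\lambda}{P(\lambda)+\varepsilon^2}\le2\int_0^{|J|/2}\frac{ds}{|J|s/2+\varepsilon^2}\le\frac8{|J|}\log\Big(1+\frac{|J|}\varepsilon\Big)\le\frac8\gamma\log\Big(1+\frac\gamma\varepsilon\Big).$$

The last step holds because $s\mapsto s^{-1}\log(1+s/\varepsilon)$ decreases. This bounds the number of such inner indices. Adding one index per cell completes the proof. □

The asymptotic rate depends only on the faces near the limit. For a solution $(\lambda^*,x^*)$ of (1), let

$$\mathcal S^*:=\big\{S\ \big|\ \{i\mid x_i^*>0\}\subset S\subset\{i\mid w_i(x^*)=0\}\big\}.$$

For $S\in\mathcal S^*$, the number $\lambda^*$ is an eigenvalue of $(A_{SS},B_{SS})$ with eigenvector $x_S^*$. It is therefore the right endpoint of a cell of $S$. Let $\gamma^*\ge\gamma$ be the smallest length of these cells. Under strict complementarity, $\mathcal S^*$ has just one element.

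**Theorem 2.** *Either Algorithm 1 stops at a solution of the EiCP, or the whole sequence $\{(\lambda_k,x^k)\}$ converges to a solution $(\lambda^*,x^*)$. In the latter case, with $q:=1-\tau\gamma^*/2\in(0,1)$,*

$$0<\lambda^*-\lambda_{k+1}\le q(\lambda^*-\lambda_k)\quad\text{for all large }k,\qquad\|x^k-x^*\|=O(q^{k/2}).$$

*In particular, $q\le1-\tau\gamma/2$ for every starting point.*

*Proof:* The finite case is Lemma 2(i). Otherwise, (4) shows that $x^k\to x^*\in\Delta$ and $r_k\to0$. Thus $r(x^*)=0$, and $\lambda_k$ increases strictly to $\lambda^*=\lambda(x^*)$.

If $x_i^*>0$, then $w_i(x^*)=0$, so $i\in S(x^k)$ for large $k$. If $w_i(x^*)>0$, then $x_i^*=0$, so $i\notin S(x^k)$ for large $k$. Hence, eventually, $S(x^k)\in\mathcal S^*$ and $\lambda^*-\lambda_k\le\gamma^*/2$.

For such $k$, the value $\lambda_k$ lies in the cell $[a,\lambda^*]$ of $S(x^k)$, and $\lambda_k-a\ge\gamma^*/2$. Now (6) gives

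$$\lambda_{k+1}-\lambda_k\ge\frac{\tau\gamma^*}2(\lambda^*-\lambda_k).$$

Finally, $r_k^2\le(\lambda^*-\lambda_k)/c=O(q^k)$. Summing Lemma 2(iii) from $k$ onward gives the rate for the iterates. □

## 5. Worst-case examples

### 5.1. Dependence on the gap

Let $B=I_2$, $A=\operatorname{diag}(\gamma,0)$ with $0<\gamma<1/(4\chi\Theta)$, and $x^0=e/2$. Write $x^k=\|x^k\|(\cos\varphi_k,\sin\varphi_k)^\top$. Then $\lambda_k=\gamma\cos^2\varphi_k$ and $r_k=\gamma\sin\varphi_k\cos\varphi_k\le\gamma\varphi_k$.

By Lemma 2(i), one step changes the angle by at most $\arcsin(\chi\Theta\gamma\varphi_k)\le2\chi\Theta\gamma\varphi_k$. The sequence is therefore infinite, with $x^*=(1,0)^\top$, $\gamma^*=\gamma$ and

$$\lambda^*-\lambda_k\ge\tfrac\gamma4(1-4\chi\Theta\gamma^*)^k.$$

So the dependence of $1-q$ on $\gamma^*$ in Theorem 2 has the correct order.

### 5.2. An instance with a long valley

Throughout, $m$ is a sufficiently large integer. Put

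$$\alpha_j:=2^{-j/2}/m\quad(0\le j\le m),\qquad\sigma:=m^{-7},\qquad\bar\mu:=4\sigma\alpha_0,\qquad\zeta:=1/(10m).$$

Then $\sqrt2\alpha_j=2\alpha_{j+1}$ and $(m+1)\bar\mu\alpha_0\le\sigma/2$. For $x=(t,u_0,v_0,\dots,u_m,v_m)\in\mathbb R^{2m+3}$, let

$$\xi_j:=u_j-v_j,\qquad s_j:=u_j+v_j,\qquad y_j:=\xi_{j+1}-\sqrt2s_j+\alpha_{j+1}t,$$

where $y_j$ is defined for $0\le j<m$. Define a symmetric matrix $H$ by

$$x^\top Hx=\sum_{j=0}^{m-1}y_j^2+2\sum_{j=0}^mu_jv_j-2\sigma t(\xi_0+2\alpha_0t). \tag{8}$$

Since $\|y\|\le4\|x\|$, we have $\|H\|\le20$.

For $x\ge0$ with $t=1$, the two sums vanish exactly when $s_j=|\xi_j|$ and $\xi_{j+1}=\sqrt2|\xi_j|-\alpha_{j+1}$ for all $j$. This tent map sends each half of $[-\alpha_j,\alpha_j]$ onto $[-\alpha_{j+1},\alpha_{j+1}]$. The zero set is thus a valley of exponential length, and the last term of (8) drives the iterates along it. The decay of the $\alpha_j$ will keep the term $\lambda x$ in (1) from creating solutions on the way.

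For $x=(1,z)$, let $G(z)$ be $Hx$ without its first component. With $y_{-1}:=-\sigma$ and $y_m:=0$,

$$G_{u_j}=y_{j-1}-\sqrt2y_j+v_j,\qquad G_{v_j}=-y_{j-1}-\sqrt2y_j+u_j.$$

For $z\ge0$, define

$$\rho(z):=\min_{0\le\mu\le\bar\mu}\|\min\{z,\mu z+G(z)\}\|.$$

This function is Lipschitz continuous with constant $22$. Given $z$ and a minimizing $\mu$, put $\hat z:=(z-\mu z-G(z))_+$ and $\hat w:=(\mu z+G(z)-z)_+$. Then $\|\hat z-z\|=\rho(z)$, and

$$\hat z\ge0,\quad\hat w=\mu\hat z+G(\hat z)+p\ge0,\quad\hat z^\top\hat w=0,\quad\|p\|\le21\rho(z), \tag{9}$$

where $p:=(1-\mu)(\hat z-z)+G(z)-G(\hat z)$.

The first lemma excludes approximate solutions from a half-space.

**Lemma 3.** *If $z\ge0$ and $\xi_0(z)\le0$, then $\rho(z)\ge\sigma2^{-m/2}/500$.*

*Proof:* We may assume $\rho(z)\le\alpha_0/2$. All quantities below are evaluated at $\hat z$, so $\xi_0\le\alpha_0$.

We first bound $\mu s_j$. Let $R_j(\xi)$ be $\xi$ minus its projection onto $[-\alpha_j,\alpha_j]$. This is a nondecreasing function of $\xi$. Put $o_j:=(s_j-\alpha_j)_+$ and define $h$ by

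$$h_{u_j}:=\tfrac12(o_j+R_j(\xi_j)),\qquad h_{v_j}:=\tfrac12(o_j-R_j(\xi_j)).$$

We have $|R_j(\xi_j)|\le o_j$ and $|\xi_j-R_j(\xi_j)|\le s_j-o_j$. Hence $0\le h\le\hat z$, and so $h^\top\hat w=0$. Since $\sqrt2o_j=R_{j+1}(\sqrt2s_j-\alpha_{j+1})$,

$$h^\top G(\hat z)\ge-\sigma R_0(\xi_0)+\sum_{j=0}^{m-1}y_j\big[R_{j+1}(\xi_{j+1})-R_{j+1}(\sqrt2s_j-\alpha_{j+1})\big]\ge0.$$

Indeed, $R_0(\xi_0)\le0$, and $y_j$ is the difference of the two arguments of $R_{j+1}$. Now (9) yields $0\ge\mu\|h\|^2-\|p\|\|h\|$, so $\mu\|h\|\le\|p\|$. As $o_j\le\sqrt2\|h\|$, we obtain

$$\mu s_j\le\mu\alpha_j+\sqrt2\|p\|. \tag{10}$$

Next we claim that

$$|y_{j-1}|\le\sqrt2|y_j|+\mu s_j+\|p\|\qquad(0\le j\le m). \tag{11}$$

Suppose $y_{j-1}\ge0$. If $u_j>0$, then (11) follows from $\hat w_{u_j}=0$. If $u_j=0$, it follows from $\hat w_{v_j}\ge0$. For $y_{j-1}<0$, exchange the roles of $u_j$ and $v_j$.

Insert (10) into (11), multiply by $2^{j/2}$ and sum over $j$. Since $|y_{-1}|=\sigma$ and $y_m=0$, we get

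$$\sigma\le(m+1)\bar\mu\alpha_0+3\|p\|\sum_{j=0}^m2^{j/2}\le\frac\sigma2+250\cdot2^{m/2}\rho(z).\qquad\square$$

Away from the folds, a point with small $\rho$ nearly obeys the tent map.

**Lemma 4.** *Let $0\le j<m$ and $z\ge0$. Suppose that $\zeta\alpha_i\le|\xi_i(z)|\le\alpha_i$ for all $i\le j$, and that $\rho(z)\le10^{-4}\zeta\alpha_j$. Then, at $z$,*

$$\big|\xi_{j+1}-\sqrt2|\xi_j|+\alpha_{j+1}\big|\le\zeta\alpha_j.$$

*Proof:* We work at $\hat z$, where $\zeta\alpha_i/2\le|\xi_i|\le2\alpha_i$ for $i\le j$ and $\|p\|\le\zeta\alpha_j/400$. We show by induction that

$$|y_{i-1}|\le2^{-i/2}(\sigma+2i\bar\mu\alpha_0)+3\|p\|\qquad(0\le i\le j+1). \tag{12}$$

This is clear for $i=0$. If it holds for some $i\le j$, then $|y_{i-1}|\le2\sigma m\alpha_i+3\|p\|\le\zeta\alpha_i/100$.

If $u_i$ and $v_i$ were both positive, subtracting the equations $\hat w_{u_i}=0$ and $\hat w_{v_i}=0$ would give

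$$(1-\mu)|\xi_i|\le2|y_{i-1}|+2\|p\|\le\zeta\alpha_i/40,$$

a contradiction. So exactly one of them is positive, and $s_i=|\xi_i|$. The corresponding equation in (9) gives

$$\sqrt2|y_i|\le|y_{i-1}|+2\bar\mu\alpha_i+\|p\|,$$

which proves (12) for $i+1$.

Thus $s_j=|\xi_j|$ and $|y_j|\le\zeta\alpha_j/100$ at $\hat z$. Returning from $\hat z$ to $z$ changes the expression in the lemma by at most $4\rho(z)$. □

A path might take shortcuts across the folds. The next lemma shows that these are expensive. The *cost* of a polygonal path in the nonnegative orthant is the integral of $\rho+\alpha_m$ with respect to arc length.

**Lemma 5.** *There is an absolute constant $c_1>0$ such that every polygonal path in the nonnegative orthant on which $\xi_0$ takes the values $-\alpha_0$ and $0$ has cost at least $c_1m^{-4}$.*

*Proof:* A *$j$-piece* is a closed subpath on which $\zeta\alpha_i\le|\xi_i|\le\alpha_i$ for all $i<j$. For a $j$-piece, let $V$ be the intersection of the range of $\xi_j$ with $[-\alpha_j,\alpha_j]$, and put $\omega:=|V|/\alpha_j\in[0,2]$. The piece has length at least $\omega\alpha_j/\sqrt2$. With $c_0:=10^{-10}/2$, we prove by downward induction on $j$ that its cost is at least

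$$c_0\zeta^2\alpha_j^2\big(\omega-5(m-j)\zeta\big). \tag{13}$$

For $j=m$, the cost is at least $\omega\alpha_m^2/\sqrt2$, which suffices. Let $j<m$. We may assume $\omega>5\zeta$, so the piece has length at least $\zeta\alpha_j$. Put $\rho_0:=10^{-4}\zeta\alpha_j$.

Suppose first that $\rho>\rho_0$ somewhere on the piece. By Lipschitz continuity, $\rho\ge\rho_0/2$ on a subpath of length $\rho_0/44$. The cost is then at least $\rho_0^2/88\ge2c_0\zeta^2\alpha_j^2$, and (13) holds.

Suppose now that $\rho\le\rho_0$ on the whole piece. The set $V\setminus(-\zeta\alpha_j,\zeta\alpha_j)$ consists of at most two disjoint closed intervals $V_l$, of total length at least $(\omega-2\zeta)\alpha_j$. By continuity, for each $l$ there is a subpath on which the range of $\xi_j$ is exactly $V_l$. These subpaths are disjoint $(j+1)$-pieces.

On the $l$th of them, $\sqrt2|\xi_j|-\alpha_{j+1}$ runs through a subinterval of $[-\alpha_{j+1},\alpha_{j+1}]$ of length $\sqrt2|V_l|$. By Lemma 4, the value of $\omega$ for this $(j+1)$-piece is at least

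$$\frac{\sqrt2|V_l|-2\zeta\alpha_j}{\alpha_{j+1}}\ge\frac{2|V_l|}{\alpha_j}-3\zeta.$$

Since $\alpha_{j+1}^2=\alpha_j^2/2$, the induction hypothesis shows that these subpaths together cost at least

$$c_0\zeta^2\alpha_j^2\big(\omega-2\zeta-3\zeta-5(m-j-1)\zeta\big).$$

This is (13).

The whole path is a $0$-piece with $\omega\ge1$. As $5m\zeta=1/2$, the lemma holds with $c_1:=c_0/200$. □

### 5.3. The lower bound

**Theorem 3.** *Fix $\beta$ and $\eta_{\min}$. There is $m_0$ such that the following holds whenever $m\ge m_0$, $n\ge2m+3$ and $0<\varepsilon\le m^{-10}2^{-m/2}$. There exist a symmetric $A\in\mathbb R^{n\times n}$ with $\|A\|\le1$ and a point $x^0\in\Delta$ such that every run of Algorithm 1 from $x^0$ with $B=I_n$ satisfies*

$$r_k>\varepsilon\quad\text{for all }k<\frac{2^{m/2}}{m^{11}\varepsilon},\qquad\text{and}\qquad\sum_k\|x^{k+1}-x^k\|\ge\frac{2^{m/2}}{m^4}.$$

*Proof:* Padding $A$ and $x^0$ with zeros only pads the iterates with zeros. So we may take $n=2m+3$. Constants in $O(\cdot)$ depend only on $\beta$ and $\eta_{\min}$. Put

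$$\kappa:=m^82^{m/2}\varepsilon\le m^{-2},\qquad A:=-\kappa H.$$

For large $m$ we have $\|A\|\le1/2$ and $\ell=1$. Moreover, $\Theta=O(m)$, $1/c=O(m)$ and $r_k\le40\kappa$.

Let $x^0\in\Delta$ be the multiple of $(1,z^0)$, where $z^0$ has $v_0=\alpha_0$, $u_j=\alpha_j$ for $j\ge1$, and all other components zero. Both sums in (8) vanish at this point, and $\|(1,z^0)\|^2\le2$. Hence $\lambda_k\ge\lambda_0\ge\kappa\sigma\alpha_0$. For every $x\ge0$, (8) gives

$$\lambda(x)\|x\|^2\le2\kappa\sigma t(\xi_0+2\alpha_0t)\le2\kappa\sigma\|x\|^2. \tag{14}$$

By Lemma 2(ii), it follows that

$$\sum_kr_k^2\le2\kappa\sigma/c=O(\kappa m^{-6}). \tag{15}$$

Let $K$ be the first index with $\xi_0(x^K)>0$, and let $K:=\infty$ if there is none. Denote the first component of $x^k$ by $t_k$. For an iterate with $k<K$, the first inequality in (14) yields

$$\|x^k\|\le2t_k,\qquad0\le\lambda_k/\kappa\le\bar\mu.$$

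So we can write $x^k=t_k(1,z^k)$. Since $w(x^k)=\kappa((\lambda_k/\kappa)x^k+Hx^k)$, (3) gives

$$\rho(z^k)\le2r_k/\kappa\qquad(k<K). \tag{16}$$

Lemma 3 now shows that $r_k\ge m\varepsilon/1000>\varepsilon$ for $k<K$. Thus the algorithm does not stop before $K$, and $K$ is finite by Theorem 1.

Next we bound the steps in the variable $z$. If $x=t(1,z)$, $x'=t'(1,z')$ and $x'-x=(h_t,h_z)$, then $t'(z'-z)=h_z-h_tz$. Therefore

$$t'\|z'-z\|\le\|(1,z)\|\,\|x'-x\|. \tag{17}$$

For $k<K$ and large $m$, Lemma 2(i) gives $\|d^k\|\le\chi\Theta r_k\|x^k\|\le\|x^k\|/4$. The first component of $\hat x^{k+1}$ is thus at least $t_k/2$, and also at least $\|\hat x^{k+1}\|/5$. In particular, $z^K$ is well defined. Applying (17) to $x^k$ and $\hat x^{k+1}$ yields

$$L_k:=\|z^{k+1}-z^k\|\le8\chi\Theta r_k\qquad(k<K). \tag{18}$$

Consider the polygonal path through $z^0,\dots,z^K$. On its $k$th segment, (16), (18) and $\kappa\le m^{-2}$ give

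$$\rho\le2r_k/\kappa+22L_k\le3r_k/\kappa.$$

By (15) and (18), the integral of $\rho$ along the path is at most $\sum_{k<K}3r_kL_k/\kappa=O(m^{-5})$. By Lemma 5, the cost of the path is at least $c_1m^{-4}$. For large $m$, half of this amount must therefore come from the term $\alpha_m$, that is,

$$\sum_{k<K}L_k\ge\tfrac12c_1m^{-3}2^{m/2}. \tag{19}$$

On the other hand, (15) and (18) give $\sum_{k<K}L_k^2=O(\kappa m^{-4})$. By the Cauchy–Schwarz inequality, there is $c_2=c_2(\beta,\eta_{\min})>0$ with

$$K\ge c_2\frac{2^m}{m^2\kappa}=c_2\frac{2^{m/2}}{m^{10}\varepsilon}.$$

This proves the first assertion for large $m$.

Finally, $t_{k+1}\ge\|x^{k+1}\|/5\ge1/(5\sqrt n)$ for $k<K$. Applying (17) to $x^k$ and $x^{k+1}$ gives $\|x^{k+1}-x^k\|\ge L_k/(10\sqrt n)$. The second assertion now follows from (19). □

Let $W(n,\varepsilon)$ be the largest possible value of the first index with $r_k\le\varepsilon$, taken over all symmetric $A$ with $\|A\|\le1$ and all $x^0\in\Delta$, with $B=I_n$.

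**Corollary 1.** *Fix $\beta$, $\eta_{\min}$ and the rule for $\eta_k$, for instance the rule of [3]. There is $C>0$ such that, for all $n\ge C$ and $0<\varepsilon\le1/C$,*

$$\frac{\min\{\varepsilon^{-2},\,2^{n/4}\varepsilon^{-1}\}}{C\min\{n,\log(1/\varepsilon)\}^{21}}\le W(n,\varepsilon)\le Cn\min\{\varepsilon^{-2},\,n2^n\varepsilon^{-1}\}.$$

*Proof:* Here $\Lambda,\ell\le2$, so $1/c$ and $1/\tau$ are $O(n)$. The upper bound follows from (5).

For the lower bound, apply Theorem 3 with the largest $m$ that satisfies $2m+3\le n$ and $m^{10}2^{m/2}\le1/\varepsilon$. Then $m\ge m_0$ if $C$ is large, and $m\le3\min\{n,\log(1/\varepsilon)\}$. By maximality, either $2^{m/2}\ge2^{n/4}/3$ or $2^{m/2}\ge1/(\sqrt2(m+1)^{10}\varepsilon)$. □

For each fixed large $n$, the worst case is thus of exact order $1/\varepsilon$, with a constant $2^{\Theta(n)}$. For $n=\lceil4\log_2(1/\varepsilon)\rceil$, it is $\varepsilon^{-2}$ up to logarithmic factors. Here $\Theta(n)$ has its usual asymptotic meaning.

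## 6. Conclusions

Under the hypotheses of [3] alone, the Spectral BAS iterates converge to one solution of the symmetric EiCP, finitely or at an explicit linear rate. The complete run obeys bounds that are independent of the starting point. The examples show that the dependence of the rate on the gap, the exponents $1$ and $2$ in $1/\varepsilon$, and the exponential dependence on $n$ are all necessary.

Some questions remain. The bases $2^{1/4}$ and $2$ in Corollary 1 do not match. The constants $c$ and $\tau$ are pessimistic, since the proofs use only the safeguards on $\eta_k$, and it would be useful to quantify what the Barzilai–Borwein choice gains. Theorem 3 is asymptotic and leaves open whether particular starting points, such as those produced by the preprocessing in [3], admit better bounds.
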